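# Deciding Whether Two Spherical Gaussians Beat One Takes Time $n^{\Theta(\log\log n)}$ under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the complexity of deciding whether $n$ points are fit better by a mixture of two spherical Gaussians with a common variance than by a single spherical Gaussian. The problem can be solved, to inverse-polynomial precision, in time $n^{O(\log\log n)}$, and under the exponential time hypothesis (ETH) this exponent is optimal. We also show that the smallest data set in $\mathbb{R}^d$ on which a second component is useless has $(1+o(1))e^{d/2}$ points.

**Keywords:** Mixtures of Gaussians, likelihood ratio, strictly subgaussian distributions, exponential time hypothesis

## 1. Introduction

Write $N(x;\mu,\sigma^2)=(2\pi\sigma^2)^{-d/2}\exp(-\|x-\mu\|^2/2\sigma^2)$ for the density of a *spherical Gaussian* in $\mathbb{R}^d$. Let $x_1,\ldots,x_n\in\mathbb{R}^d$ be data points, possibly repeated but not all equal. The spherical Gaussian that fits them best is centered at their mean $\bar x$, and its variance and log-likelihood are

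$$v=\frac1{nd}\sum_{i=1}^n\|x_i-\bar x\|^2,\qquad LL_1=-\frac{nd}{2}\ln(2\pi e v).$$

A mixture of two spherical Gaussians with a common variance has log-likelihood

$$LL(\boldsymbol\pi,\boldsymbol\mu,\sigma)=\sum_{i=1}^n\ln\big(\pi_1N(x_i;\mu_1,\sigma^2)+\pi_2N(x_i;\mu_2,\sigma^2)\big).$$

We call $LL(\boldsymbol\pi,\boldsymbol\mu,\sigma)-LL_1$ the *gain* of the mixture, and write $\Lambda\ge0$ for its supremum over all weights, means and variances. Thus $2\Lambda$ is the classical likelihood ratio statistic for two components against one (Hartigan, 1985).

When the data come from a mixture, efficient estimators are available; see He and Cheng (2026) for a recent one. For arbitrary data, Tosh and Dasgupta (2018) proved that maximizing $LL$ is NP-hard. They measure error additively, because even $LL_1$ can have either sign, depending on the scale of the data. The gain does not depend on scale, and it suggests a more basic question. How hard is it to tell whether a second Gaussian helps at all?

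Their reduction does not bear on this. It pads the data with zero coordinates, and on padded data a positive gain is always easy to find. We show that, under ETH, the question is neither NP-hard nor solvable in polynomial time.

### 1.1 Data on which one Gaussian is enough

The first task is to understand when $\Lambda=0$. Let $X=x_i-\bar x$ for a uniformly random $i$, and define

$$F(\mu)=\mathbb{E}\exp\Big(\langle\mu,X\rangle-\frac v2\langle\mu,\mu\rangle\Big).\tag{1}$$

We call the data *strictly subgaussian* if $F\le1$ on $\mathbb{R}^d$. This forces the covariance of $X$ to be at most $vI$, and hence, by comparing traces, to equal $vI$.

If the variance of the mixture is frozen at $v$, the likelihood is concave in the mixing distribution, and $F\le 1$ is the optimality condition of Lindsay (1983). A free variance changes matters. For instance, the set $\{-1,1\}\subset\mathbb{R}$ is strictly subgaussian but has $\Lambda=\infty$. It turns out that this only happens in low dimension.

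**Theorem 1** *Every data set with $\Lambda=0$ is strictly subgaussian. There is an absolute constant $d_o$ such that the converse holds whenever $d\ge d_o$.*

It is well known that isotropic subgaussian distributions have exponentially large support (Vershynin, 2018, Section 3.4). For our problem the threshold can be located up to a factor $1+o(1)$.

**Theorem 2** *Every data set in $\mathbb{R}^d$ with at most $e^{d/2}$ distinct points has $\Lambda>0$. For all large $d$, some subset of $\{-1,1\}^d$ with at most $(1+2/d)e^{d/2}$ points has $\Lambda=0$.*

These two results are proved in Section 2.

### 1.2 The complexity of finding an improvement

We handle real-valued optima as Tosh and Dasgupta (2018) do, through a precision parameter written in unary.

> TWO GAUSSIANS VERSUS ONE: TWO-VS-ONE
> *Input*: Points $x_1,\ldots,x_n\in\mathbb{Q}^d$, not all equal; unary integer $b\ge1$.
> *Output*: A two-component mixture with positive gain. If $\Lambda<1/b$, the answer "none" is also accepted.

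Let $\ell$ denote the length of the input. By Theorem 2, the interesting instances have $d=O(\ln n)$. On these, a grid search takes time $(nb)^{O(\ln n)}$. One can do much better.

**Theorem 3** TWO-VS-ONE *can be solved deterministically in time $n^{O(\ln\ln(8nb))}\,\mathrm{poly}(\ell)$. For any $\epsilon\in(0,1]$, instances with $\Lambda\ge\epsilon n$ can be solved in time $n^{O(\ln(2/\epsilon))}\,\mathrm{poly}(\ell)$.*

ETH asserts that for some $c>0$, 3SAT on $m$ variables cannot be solved in time $O(2^{cm})$ (Impagliazzo and Paturi, 2001). Under this hypothesis, Theorem 3 rules out NP-hardness. Our main result is a matching lower bound.

**Theorem 4** *There is a deterministic reduction that maps a 3CNF formula on $m$ variables, in time $2^{O(m/\ln m)}$, to a data set of $n=2^{\Theta(m/\ln m)}$ rational points with the following properties:*

- *If the formula is unsatisfiable, then $\Lambda=0$.*
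- *If it is satisfiable, then $\Lambda\ge n\exp(-O((\ln n)^{2/3}))$.*

*Consequently, under ETH,* TWO-VS-ONE *cannot be solved in time $\ell^{\,o(\ln\ln\ell)}$, even with $b=1$.*

The same lower bound therefore applies to approximating $\Lambda$ within any multiplicative factor. It also applies to comparing $\Lambda$ with any threshold between $0$ and $n^{0.99}$, which includes choosing between one and two components by AIC or BIC. By the second part of Theorem 3, the gap of $n^{1-o(1)}$ cannot be widened to $\Omega(n)$ unless ETH fails.

We know of no earlier lower bound for this problem. There are hardness results for certifying moment bounds in high dimension (Barak et al., 2012; Hopkins and Li, 2019), but our question has the answer "yes" whenever $d\ge 2\ln n$. Algorithms that certify near-optimality of a mixture have been given for known variance and an unrestricted number of components (Polyanskiy and Sellke, 2025; Gupta and Mukherjee, 2026).

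Theorem 3 is proved in Section 3, and Theorem 4 in Section 4.

## 2. When the gain is zero

The gain is unchanged by translating and scaling the data. In this section and the next, we *standardize* so that $\bar x=0$ and $v=1$.

### 2.1 Soft partitions

A *soft partition* is a random label $J\in\{1,2\}$, jointly distributed with $X$. Write

$$\pi_j=\Pr(J=j),\qquad a_j=\mathbb{E}[X\mid J=j],\qquad B=\pi_1\|a_1\|^2+\pi_2\|a_2\|^2,$$

with $a_j=0$ if $\pi_j=0$, and let $I(X;J)$ be the mutual information in nats. The following is the variational form of the likelihood that underlies EM (Hathaway, 1986).

**Lemma 5** *Fix a standardized data set.*

*(a) For any soft partition, the mixture with weights $\pi_j$, arbitrary means $\mu_j$, and variance $1/\beta$ has gain at least*

$$n\Big[\frac d2(1+\ln\beta)-\frac\beta2\Big(d-B+\sum_j\pi_j\|\mu_j-a_j\|^2\Big)-I(X;J)\Big].$$

*(b) With the maximum taken over soft partitions,*

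$$\Lambda=n\max\Big[-\frac d2\ln\Big(1-\frac Bd\Big)-I(X;J)\Big].$$

**Proof** For a mixture with weights $w$, Jensen's inequality gives

$$\frac{LL}{n}\ge\mathbb{E}\ln\frac{w_JN(X;\mu_J,1/\beta)}{\Pr(J\mid X)},$$

with equality when $J$ is drawn from the posterior of the mixture. The right-hand side equals $LL_1/n$, plus the bracket in (a), minus the relative entropy of $\boldsymbol\pi$ with respect to $w$. This proves (a). For (b), optimize to get $w=\boldsymbol\pi$, $\mu_j=a_j$ and $1/\beta=1-B/d$. The maximum over partitions, which may be $+\infty$, is attained by compactness. ■

### 2.2 An information inequality

Strict subgaussianity readily implies $I(X;J)\ge B/2$. To apply Lemma 5(b), we need a second-order improvement.

**Lemma 6** *There is an absolute constant $c>0$ with the following property. Let $Y$ be a finitely supported real random variable with mean $0$ and variance $1$, such that $\mathbb{E}e^{tY}\le e^{t^2/2}$ for all real $t$. For any jointly distributed $J\in\{1,2\}$,*

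$$I(Y;J)\ge\frac B2+cB^2,\qquad\text{where } B=\mathrm{var}(\mathbb{E}[Y\mid J]).$$

**Proof** We have $B\le 1$ and may assume $B>0$. Define $\pi_j$ and $a_j$ as above, with $Y$ in place of $X$, and order the labels so that $u=\pi_1/\pi_2\le1$. Let $r_j$ be the density of the law of $Y$ given $J=j$ with respect to the law of $Y$. Then

$$a_2=-ua_1,\qquad r_2-1=-u(r_1-1),\qquad B=ua_1^2.$$

Put $D_j=\mathbb{E}[r_j\ln r_j]$. The variational formula for relative entropy gives $D_j\ge a_j^2-\ln\mathbb{E}e^{a_jY}\ge a_j^2/2$. Hence both terms are nonnegative in

$$I(Y;J)-\frac B2=\sum_j\pi_j\Big(D_j-\frac{a_j^2}2\Big).\tag{2}$$

*Case 1: $|a_1|\ge3$.* We have $r_2\le1/\pi_2\le2$, and $r\ln r-r+1\ge(r-1)^2/4$ on $[0,2]$. Also $\ln\mathbb{E}r_1^2\ge D_1\ge a_1^2/2$, by Jensen's inequality. Therefore

$$D_2-\frac{a_2^2}2\ \ge\ \frac{u^2}4\big(e^{a_1^2/2}-1-2a_1^2\big)\ \ge\ \frac{u^2a_1^4}{32}.$$

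Since $\pi_2\ge1/2$, the quantity (2) is at least $B^2/64$.

*Case 2: $|a_1|<3$.* Let $g(y)=\sum_j\pi_je^{a_jy-a_j^2/2}$. Since $\sum_j\pi_jr_j=1$, the log-sum inequality shows that (2) equals

$$\mathbb{E}\sum_j\pi_jr_j\ln\frac{r_j}{e^{a_jY-a_j^2/2}}\ \ge\ -\mathbb{E}\ln g(Y).$$

Set $\psi=(g-1)/B$. Using $t-\ln(1+t)\ge\min(t^2,1)/4$ and $B\le1$, we get

$$\frac{I(Y;J)-B/2}{B^2}\ \ge\ \frac{1-\mathbb{E}g(Y)}{B^2}+\frac14\mathbb{E}\min(\psi(Y)^2,1).\tag{3}$$

Both terms on the right are nonnegative. Suppose, for a contradiction, that both tend to zero along a sequence of pairs $(Y,J)$.

Because $\sum_j\pi_ja_j=0$, we can write

$$\psi(y)=\sum_j\lambda_j\,\frac{e^{a_jy-a_j^2/2}-1-a_jy}{a_j^2},\qquad\lambda_j=\frac{\pi_ja_j^2}B,\qquad\lambda_1+\lambda_2=1.$$

Each fraction extends continuously to $a_j=0$, where it equals $(y^2-1)/2$, and is strictly convex in $y$ for every $a_j$. Pass to a subsequence along which the $a_j$ and $\lambda_j$ converge and $Y$ converges in law to some $Y_\infty$. Then $\psi$ converges locally uniformly to a strictly convex function $\psi_\infty$. The last term of (3) forces $\psi_\infty(Y_\infty)=0$ almost surely. So $Y_\infty$ takes at most two values.

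The uniform subgaussian bound implies that all moments converge, and that the moment generating functions converge locally uniformly on $\mathbb{C}$. Expanding that bound at $t=0$ shows that every $Y$ in the sequence has $\mathbb{E}Y^3=0$. The first three moments of $Y_\infty$ are thus $0,1,0$, and so it is uniform on $\{-1,1\}$.

It follows that the entire functions $(1-e^{-t^2/2}\mathbb{E}e^{tY})/t^4$ converge locally uniformly to $(1-e^{-t^2/2}\cosh t)/t^4$. This limit is positive on $\mathbb{R}$, with value $1/12$ at the origin. Hence for some $c'>0$, far enough along the sequence,

$$1-\mathbb{E}g(Y)\ \ge\ c'\sum_j\pi_ja_j^4\ \ge\ c'B^2.$$

This is the desired contradiction. ■

### 2.3 Proof of Theorem 1

The gain of the mixture $(1-p)N(0,1)+pN(\mu,1)$ vanishes at $p=0$ and has derivative $n(F(\mu)-1)$ there. So $\Lambda=0$ implies $F\le1$.

Conversely, suppose $F\le1$, so that $X$ has identity covariance. Pick any soft partition. Its means $a_1,a_2$ are multiples of a single unit vector $u$. Lemma 6 applies to $Y=\langle u,X\rangle$, with the same value of $B\le1$. For $d\ge\max(2,1/(2c))$,

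$$I(X;J)\ \ge\ I(Y;J)\ \ge\ \frac B2+\frac{B^2}{2d}\ \ge\ -\frac d2\ln\Big(1-\frac Bd\Big).$$

Lemma 5(b) now gives $\Lambda=0$.

### 2.4 Proof of Theorem 2

Suppose $\Lambda=0$, and let $p(x)$ be the fraction of the data located at a data point $x$. Then $1\ge F(x)>p(x)e^{\|x\|^2/2}$. Taking logarithms and averaging shows that the entropy of $X$ exceeds $d/2$. So there are more than $e^{d/2}$ distinct points.

For the second part, we thin out the cube $\{-1,1\}^d$. For the whole cube, the function (1) is

$$C(\mu)=\prod_{i=1}^de^{-\mu_i^2/2}\cosh\mu_i,$$

where subscripts now denote coordinates. Integrating $y-\tanh y\ge y^3/5$ on $[0,1]$ gives $\ln\cosh y\le y^2/2-\min(y^4,1)/20$. Applying this to the largest coordinate yields

$$C(\mu)\le1-\frac{\min(\|\mu\|^4,1)}{40d^2}.\tag{4}$$

Take $d$ large, and build the data set as follows.

- Let $r=\lceil5\log_2d\rceil$. Choose $c_1,\ldots,c_d\in\mathbb{F}_2^r$ so that any four are linearly independent, and so that each nonzero $z\in\mathbb{F}_2^r$ has $\langle z,c_i\rangle=1$ for at least $d/4$ indices. A random choice fails with probability at most $d^42^{-r}+2^re^{-d/8}<1$. The vectors $((-1)^{\langle z,c_i\rangle})_{i\le d}$ form a subgroup of the cube, of size $s=2^r\le2d^5$.
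- Draw $t=\lceil(1+1/d)e^{d/2}/s\rceil$ cosets of this subgroup, independently and uniformly.
- Discard every coset that comes within Hamming distance $d/100$ of another. The data set is the union of the rest.

A Hamming ball of radius $d/100$ has at most $e^{0.06d}$ points. So a given coset is discarded with probability at most $ts\,e^{0.06d}2^{-d}\le e^{-d/8}$. With probability $1-o(1)$, the discarded fraction is at most $e^{-d/10}$, and then

$$\Big(1+\frac1{2d}\Big)e^{d/2}\le n\le\Big(1+\frac2d\Big)e^{d/2}.$$

On every coset, any product of one to four distinct coordinates has mean zero. In particular the data set is standardized. Its points are more than $\sqrt d/5$ apart, so the number $\nu(\mu)$ of them within distance $\sqrt d/10$ of $\mu$ is $0$ or $1$.

Let $W(\mu)$ be the sum of $\min(e^{-\|x-\mu\|^2/2},e^{-d/200})$ over all $ts$ points drawn. It is a sum of $t$ independent terms in $[0,\tau]$, where $\tau=se^{-d/200}$, and its mean is at most $ts\,e^{-d/2}C(\mu)\le2$. By Bernstein's inequality, it exceeds its mean by $d^{-30}$ with probability at most $\exp(-d^{-60}/(5\tau))$.

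This is small enough for a union bound over a $d^{-31}$-net of the ball $\|\mu\|\le2\sqrt d$, which has $e^{O(d\ln d)}$ points. Moving $\mu$ to the net changes $\ln W$ and $\ln C$ by at most $3\sqrt d\cdot d^{-31}$. So with probability $1-o(1)$, throughout this ball,

$$F(\mu)=\frac{e^{d/2}}n\sum_xe^{-\|x-\mu\|^2/2}\le\frac{e^{d/2}}n\big(\nu(\mu)+W(\mu)\big)\le\frac{\nu(\mu)}{1+1/(2d)}+C(\mu)+O(d^{-30}).\tag{5}$$

Fix an outcome with these properties. If $\|\mu\|>2\sqrt d$, then every term of (1) is at most $1$. For the remaining $\mu$ there are three cases.

- If $\nu(\mu)=1$, then at least half the coordinates have $|\mu_i|\ge1/2$. So $C(\mu)=e^{-\Omega(d)}$, and (5) is below $1$.
- If $\nu(\mu)=0$ and $\|\mu\|\ge d^{-5}$, then $C(\mu)\le1-d^{-22}/40$ by (4), and again (5) is below $1$.
- If $\|\mu\|<d^{-5}$, expand $e^{\langle\mu,X\rangle}=\prod_i\cosh\mu_i\,(1+X_i\tanh\mu_i)$. The terms of degrees one to four have mean zero, so
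$$F(\mu)\le C(\mu)+\sum_{j\ge5}\frac{\|\mu\|_1^j}{j!}\le C(\mu)+\frac{d^{-5/2}\|\mu\|^4}{100}\le1,$$
by (4).

Thus the data set is strictly subgaussian, and $\Lambda=0$ by Theorem 1.

## 3. The algorithm

### 3.1 Reducing to logarithmic dimension

In two situations an improvement can be written down directly. Both can be recognized exactly, since the standardized covariance and squared norms are rational.

First, suppose the covariance $\Sigma$ is not the identity. We split along a direction of excess variance, as in deterministic annealing (Rose et al., 1990). Since $\Sigma-I$ has trace zero, some $u$ of the form $e_i$ or $e_i\pm e_j$ has $\delta=u^T(\Sigma-I)u>0$. The equal-weight mixture of $N(tu,1)$ and $N(-tu,1)$ has gain

$$n\Big(\mathbb{E}\ln\cosh(t\langle u,X\rangle)-\frac{t^2\|u\|^2}2\Big)\ge n\Big(\frac{\delta t^2}2-\frac{t^4}{12}\mathbb{E}\langle u,X\rangle^4\Big).$$

This is positive for $0<t^2<6\delta/\mathbb{E}\langle u,X\rangle^4$, and polynomially many bits suffice to describe such a mixture.

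Second, let $R^2=2\lceil\log_2n\rceil+2$, and suppose some data point has $\|x\|\ge R$. Then $(1-1/n)N(0,1)+(1/n)N(x,1)$ has gain greater than $\|x\|^2/2-\ln n-1\ge0$.

We may therefore assume that $\Sigma=I$ and that all points have norm below $R$. In particular, $d<R^2=O(\ln n)$.

### 3.2 Proof of Theorem 3

We will replace the gain by a polynomial of low degree and use the following result. Li and Schmidt (2015) use it in a similar way to learn univariate mixtures.

**Theorem 7 (Renegar (1992))** *Consider $s$ polynomial inequalities in $k$ real variables, of degree at most $D\ge2$, with integer coefficients of at most $\tau$ bits. Whether they have a common solution can be decided in time $\tau^{O(1)}(sD)^{O(k)}$.*

We begin by confining the parameters. Take an optimal soft partition in Lemma 5(b), and set $\mu_j=a_j$ and $\beta=\min(16,1/(1-B/d))$. If $\beta=16$, the bracket in Lemma 5(a) is at least $(d/2)\ln16-\ln2\ge\ln2$. So this mixture has

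$$\text{gain}\ge\min(\Lambda,\,n\ln2),\qquad\beta\in[1,16],\qquad\|\mu_j\|\le R.\tag{6}$$

Replacing each $\pi_j$ by $(1-\alpha)\pi_j+\alpha/2$, for $\alpha\le1/2$, costs at most $2n\alpha$. Take $\alpha=1/(4nb)$, and write $\lambda=\ln(\pi_2/\pi_1)$ and $L=\lceil\log_2(8nb)\rceil$. If $\Lambda\ge1/b$, then gain at least $1/(2b)$ is attained in the box

$$|\lambda|\le L,\qquad\beta\in[1,16],\qquad\mu_1,\mu_2\in[-\lceil R\rceil,\lceil R\rceil]^d.$$

With $f(z)=\ln(1+e^z)$, the gain is

$$\Gamma=\frac{nd}2(1+\ln\beta)-nf(\lambda)+\sum_{i=1}^n\Big[f\Big(\lambda+\frac\beta2\big(\|x_i-\mu_1\|^2-\|x_i-\mu_2\|^2\big)\Big)-\frac\beta2\|x_i-\mu_1\|^2\Big].$$

On the box, all arguments of $f$ lie in $[-T,T]$ for some $T=O(L^2)$. The function $f$ is analytic and $O(1+|z|)$ on the strip $|\mathrm{Im}\,z|\le1$. Its Chebyshev interpolant of degree $D$ on $[-T,T]$ therefore has error $O(T^2)e^{-\Omega(D/T)}$ (Trefethen, 2013, Theorem 8.2). Likewise, $\ln\beta$ is approximated on $[1,16]$ with error $e^{-\Omega(D)}$.

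Substituting these interpolants gives a polynomial $P$ of degree $O(L^3)$ in $2d+2$ variables, with $|P-\Gamma|\le1/(16b)$ on the box. Coefficients of $\mathrm{poly}(L)$ bits suffice, and they can be computed in time $L^{O(d)}\mathrm{poly}(\ell)$. The algorithm is:

- Use Theorem 7 to decide whether $P\ge1/(4b)$ somewhere in the box. If not, answer "none".
- Otherwise, repeatedly halve the longest side of the box, keeping a half that contains such a point.
- The gain is $\mathrm{poly}(nb)$-Lipschitz, so after $O(dL)$ halvings it exceeds $1/(8b)$ on the whole remaining box. Return a mixture from this box with rational parameters in the original coordinates.

The running time is $L^{O(d)}\mathrm{poly}(\ell)=n^{O(\ln L)}\mathrm{poly}(\ell)$.

Now suppose $\Lambda\ge\epsilon n$. For the mixture in (6), the bracket in Lemma 5(a) is at least $\epsilon/2$. Its means are multiples of a unit vector $u$, and $B\le1$. Project them onto the span of a unit vector $u'$ with $\|u-u'\|^2\le\epsilon/32$. This lowers the bracket by at most $8B\|u-u'\|^2\le\epsilon/4$. Adjusting the weights with $\alpha=\epsilon/16$ then leaves gain at least $\epsilon n/8$.

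It suffices to try $(2/\epsilon)^{O(d)}$ directions $u'$, obtained by normalizing the points of a cubic grid in a ball. For each of them, the four remaining scalar parameters can be searched on a grid in time $\mathrm{poly}(n/\epsilon)$. This gives the second bound.

## 4. The lower bound

By Theorem 1, the task is to build a data set whose function $F$ exceeds $1$ somewhere exactly when a given formula is satisfiable. We first design a suitable function. Then we realize it, up to negligible error, with only $2^{O(d)}$ points.

Throughout, $m$ is large, the clauses are distinct, $d=\lceil12m/\log_2m\rceil$, and $q$ is the largest power of two not exceeding $d^{1/6}$. Thus $d\log_2q\ge m$. We extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb{C}^d$, so that $F$ and $C$ are entire functions.

### 4.1 Encoding the formula

Each coordinate will carry $\log_2q$ Boolean variables. This kind of grouping is the usual source of $d^{\Omega(d)}$ lower bounds (Lokshtanov et al., 2018).

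**Lemma 8** *One can compute, in time polynomial in $m$, a real trigonometric polynomial $\Psi(\mu)=\sum_\omega c_\omega e^{\mathrm{i}\langle\omega,\mu\rangle}$ with the following properties.*

*(a) $\Psi$ is even in each coordinate and is $O(\|\mu\|^4)$ at the origin. Its frequencies have $\|\omega\|\le6q^2$, and $\sum_\omega|c_\omega|\le e^{q^4}$.*

*(b) If the formula is unsatisfiable, then $\Psi\le0$ on $\mathbb{R}^d$.*

*(c) If it is satisfiable, then $\Psi(\mu^*)\ge9/16$ for some real $\mu^*$ with $\|\mu^*\|^2=O(d^{2/3})$.*

**Proof** Adding dummy variables if needed, split the variables into $d$ blocks of size $\log_2q$. Identify the assignments to a block with $\{1,\ldots,q\}$, and let $i(y)$ be the block of a literal $y$. Define

$$T_a(z)=\prod_{a'\in\{1,\ldots,q\}\setminus\{a\}}2(z-a'),\qquad V(u)=\sum_{\text{clauses}}\ \prod_{y\in\text{clause}}\ \sum_{a\text{ falsifying }y}T_a(u_{i(y)})^2.$$

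If $u\in\{1,\ldots,q\}^d$ is a satisfying assignment, then every product has a zero factor, so $V(u)=0$.

For arbitrary $u\in\mathbb{R}^d$, let $a_i$ be an element of $\{1,\ldots,q\}$ nearest to $u_i$. Then $|T_{a_i}(u_i)|\ge1$. If the formula is unsatisfiable, the assignment $(a_1,\ldots,a_d)$ falsifies some clause, and so $V(u)\ge1$.

Now set

$$\Psi(\mu)=\sin^4(q\mu_1)\,\Big(1-V\big(2q\cos(q\mu_1),\ldots,2q\cos(q\mu_d)\big)\Big).$$

Part (b) is immediate. For (c), take a satisfying assignment $(a_i)$ and let $\mu^*_i=q^{-1}\arccos(a_i/2q)$. For (a), note that $V$ has degree at most $6(q-1)$, and that $\sum|c_\omega|\le1+O(m^3)\,q^3(6q)^{6q}\le e^{q^4}$. The term arising from each clause involves at most four coordinates, so it can be expanded in polynomial time. ■

Put $\eta=2^{-30q^4}$. Our target function is

$$F_o(\mu)=1+\eta\Psi(\mu)-\frac\eta4\big(1-C(\mu)\big).$$

The last term supplies a margin that will absorb rounding errors. Note that $F_o=1+O(\|\mu\|^4)$ at the origin.

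### 4.2 Building the data set

We multiply the Gaussian density by a trigonometric polynomial, as Bobkov et al. (2024) do to construct strictly subgaussian laws on the line. A product grid fine enough to discretize this density would have $d^{\Omega(d)}$ points, which is too many. Instead we use a lattice built one coordinate at a time, in the manner of Sloan and Reztsov (2002), and analyze it by Poisson summation, as in Micciancio and Regev (2007).

Let $U$ consist of the real vectors of norm at most $\sqrt d$ together with the complex vectors of norm at most $1$.

**Lemma 9** *In time $2^{O(d)}$ one can construct a data set of $2^{\Theta(d)}$ rational points, each of norm at most $5\sqrt d$, with the following properties.*

*(a) It is invariant under sign changes of coordinates, and its covariance is $vI$ with $1/2\le v\le2$.*

*(b) $|F-F_o|\le e^{-d}$ on $U$.*

*(c) $F(\mu)\le F_o(\mu)+e^{-d}$ for all real $\mu$ with $\|\mu\|\le20\sqrt d$.*

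**Proof** Write $\phi(x)=N(x;0,1)$ and $Z_\mu(x)=\exp(\langle\mu,x\rangle-\langle\mu,\mu\rangle/2)$. Every $\mu$ considered below has $\|\mathrm{Im}\,\mu\|\le1$, so

$$|Z_\mu(x)|\le e^{(\|x\|^2+1)/2},\qquad\phi(x)|Z_\mu(x)|\le e^{1/2}\phi(x-\mathrm{Re}\,\mu).\tag{7}$$

Define

$$H(x)=1-\frac\eta4+\eta\sum_\omega c_\omega e^{\|\omega\|^2/2}e^{\mathrm{i}\langle\omega,x\rangle}.$$

Since $\eta e^{19q^4}\le1/2$, the function $H$ is positive, and its coefficients have absolute sum at most $2$. Also $\int\phi HZ_\mu=1-\eta/4+\eta\Psi(\mu)$.

*The lattice.* The set $K=\{k\in\mathbb{Z}^d:0<\|k\|^2\le d\}$ has size at most $e^d(\sum_{j\in\mathbb{Z}}e^{-j^2})^d<5^d$. Find a prime $Q\in(5^d,2\cdot5^d]$. Choose residues $g_1,\ldots,g_d$ in turn so that $\langle k,g\rangle\not\equiv0\pmod Q$ for every $k\in K$. This is possible because each $k$ whose last nonzero coordinate is the $i$th excludes just one value of $g_i$. Let $\mathcal{L}$ be the union of the $Q$ distinct cosets $\mathbb{Z}^d+jg/Q$.

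Poisson summation gives

$$\frac1Q\sum_{x\in\mathcal L}\phi(x)Z_\mu(x)e^{\mathrm{i}\langle\omega,x\rangle}=\sum_{k\in\mathbb{Z}^d:\ \langle k,g\rangle\equiv0}e^{\mathrm{i}\langle\omega-2\pi k,\,\mu\rangle-\|\omega-2\pi k\|^2/2}.$$

Every nonzero $k$ on the right has $\|k\|>\sqrt d\ge\|\omega\|$. So $\|\omega-2\pi k\|\ge5\|k\|$, and its term has modulus at most $e^{-6\|k\|^2}$. These terms sum to at most $e^{-4d}(\sum_je^{-2j^2})^d\le e^{-3d}$. Hence

$$\frac1Q\sum_{x\in\mathcal L}\phi(x)H(x)Z_\mu(x)=1-\frac\eta4+\eta\Psi(\mu)+O(e^{-3d}).\tag{8}$$

*Truncation.* Keep only the points of $\mathcal L$ with $\|x\|\le5\sqrt d$. For every real $y$ we have $\sum_je^{-(j+y)^2/4}\le1+2\sqrt\pi<4.6$. So at most $Qe^{25d/4}4.6^d\le e^{10d}$ points are kept. The same bound applies to their prefixes, so they can be listed coordinate by coordinate in time $2^{O(d)}$.

For real $\mu$, truncation can only decrease the left side of (8). For $\mu\in U$, each omitted point has $\|x-\mathrm{Re}\,\mu\|>4\sqrt d$. By (7), the change is then at most

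$$2e^{1/2}e^{-4d}\big(4.6/\sqrt{2\pi}\big)^d=O(e^{-3d}).$$

*Rounding.* Let $M=2^{40d}$. Form a list in which the multiplicity of each kept point $x$ is a nonnegative integer within $1$ of $M\phi(x)H(x)/Q$. Append $\eta M/4$ copies of $(1,\ldots,1)$. Define

$$G(\mu)=\frac1{2^dM}\sum_{x\text{ in the list}}\ \sum_{\xi\in\{-1,1\}^d}Z_\mu(\xi_1x_1,\ldots,\xi_dx_d).$$

By (7), rounding contributes an error of at most $e^{10d}e^{13d}/M\le e^{-4d}$. The appended points contribute $(\eta/4)C(\mu)$. Since $\Psi$ is even in each coordinate,

$$|G-F_o|=O(e^{-3d})\ \text{ on }U,\qquad G\le F_o+O(e^{-3d})\ \text{ on }\mathbb{R}^d.\tag{9}$$

*Equalizing the variances.* Let $s_i$ be the sum of the squared $i$th coordinates over the list. It is a multiple of $Q^{-2}$. Cauchy's estimate and (9) give

$$s_i/M=G(0)+\partial_i^2G(0)=1+O(e^{-3d}).$$

For each $i$, write $\max_js_j-s_i=a+r/Q^2$, with integers $a\ge0$ and $0\le r<Q^2$. Append $a$ copies of $e_i$ and $r$ copies of $e_i/Q$. This makes all the $s_i$ equal. It adds $O(de^{-3d}M)$ points of norm at most $1$, so (9) holds for the new $G$ with error $e^{-2d}$.

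The data set consists of the $2^d$ sign changes of each entry of the list, counted with multiplicity. It has $2^dMG(0)$ points, mean zero, and covariance $vI$, where both $G(0)$ and $v$ are $1+O(e^{-2d})$. Finally,

$$F(\mu)=\frac{G(\mu)}{G(0)}\,e^{(1-v)\langle\mu,\mu\rangle/2}.$$

For $\|\mu\|\le20\sqrt d$, this is $G(\mu)(1+O(de^{-2d}))$. Since $F_o$ is bounded by an absolute constant on $U\cup\mathbb{R}^d$, parts (b) and (c) follow. ■

### 4.3 Proof of Theorem 4

The reduction outputs the data set of Lemma 9.

Suppose the formula is unsatisfiable. We have $\eta=e^{-O(d^{2/3})}$, so Lemma 8(b) and (4) give, for real $\mu$,

$$F_o(\mu)\le1-\frac{\eta\min(\|\mu\|^4,1)}{160d^2}\le1-e^{-d}\min(\|\mu\|^4,1).\tag{10}$$

We check that $F(\mu)\le1$ in three ranges.

- For $\|\mu\|\ge20\sqrt d$, every data point has $\langle\mu,x\rangle\le5\sqrt d\,\|\mu\|\le v\|\mu\|^2/2$.
- For $1\le\|\mu\|\le20\sqrt d$, combine (10) with Lemma 9(c).
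- For $\|\mu\|\le1$, fix a real unit vector $u$. By Lemma 9(a), $F(zu)=1+O(z^4)$, and the same is true of $F_o(zu)$. So $(F(zu)-F_o(zu))/z^4$ is entire. It is bounded by $e^{-d}$ on the circle $|z|=1$, and hence on the disc. Thus $|F(\mu)-F_o(\mu)|\le e^{-d}\|\mu\|^4$, and (10) applies.

The data set is strictly subgaussian, and $\Lambda=0$ by Theorem 1.

Now suppose the formula is satisfiable. Take $\mu^*$ from Lemma 8(c), and let $Z=N(X;v\mu^*,v)/N(X;0,v)$. Both $\mu^*$ and $2\mu^*$ lie in $U$, so

$$\mathbb{E}Z=F(\mu^*)\ge1+\frac\eta4,\qquad\mathbb{E}(Z-1)^2\le\mathbb{E}Z^2=F(2\mu^*)e^{v\|\mu^*\|^2}\le A,$$

where $A=3e^{2\|\mu^*\|^2}$. Set $p=\eta/(8A)$. Since $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$, the mixture $(1-p)N(0,v)+pN(v\mu^*,v)$ has gain

$$n\,\mathbb{E}\ln\big(1+p(Z-1)\big)\ \ge\ n\Big(\frac{p\eta}4-p^2A\Big)\ =\ \frac{n\eta^2}{64A}\ =\ ne^{-O(d^{2/3})}.$$

As $\ln n=\Theta(d)$, this is the claimed bound, and it exceeds $1$ for large $m$.

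An algorithm for TWO-VS-ONE with $b=1$ must therefore return a mixture exactly when the formula is satisfiable. The input has length $\ell=2^{O(m/\ln m)}$, so $\ln\ell\cdot\ln\ln\ell=O(m)$. A running time of $\ell^{\,o(\ln\ln\ell)}$ would solve 3SAT in time $2^{o(m)}$, contradicting ETH.

The same instances also cover the other model of Tosh and Dasgupta (2018), in which the variances may differ but have a prescribed lower bound. Take that bound to be $v$. Any admissible mixture is then an average of Gaussians of variance $v$, so when $F\le1$, Jensen's inequality shows that its gain is at most zero. The improving mixture above is admissible. The lower bound therefore holds in that model for every number of components $k\ge2$.

## References

B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. In *Proceedings of the 44th ACM Symposium on Theory of Computing*, 2012.

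S. Bobkov, G. Chistyakov, and F. Götze. Strictly subgaussian probability distributions. *Electronic Journal of Probability*, 29, 2024.

P. Gupta and S. Mukherjee. Certified algorithms for Gaussian location mixture NPMLEs via discretized gradient flows. arXiv:2611.19882, 2026.

J.A. Hartigan. A failure of likelihood asymptotics for normal mixtures. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, volume 2, pages 807–810, 1985.

R.J. Hathaway. Another interpretation of the EM algorithm for mixture distributions. *Statistics and Probability Letters*, 4(2):53–56, 1986.

H. He and G. Cheng. Sharp proper estimation of fixed-component Gaussian location mixtures in polynomial time. arXiv:2608.12701, 2026.

S.B. Hopkins and J. Li. How hard is robust mean estimation? In *Proceedings of the 32nd Conference on Learning Theory*, 2019.

R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62(2):367–375, 2001.

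J. Li and L. Schmidt. A nearly optimal and agnostic algorithm for properly learning a mixture of k Gaussians, for any constant k. arXiv:1506.01367, 2015.

B.G. Lindsay. The geometry of mixture likelihoods: A general theory. *Annals of Statistics*, 11(1):86–94, 1983.

D. Lokshtanov, D. Marx, and S. Saurabh. Slightly superexponential parameterized problems. *SIAM Journal on Computing*, 47(3):675–702, 2018.

D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM Journal on Computing*, 37(1):267–302, 2007.

Y. Polyanskiy and M. Sellke. Nonparametric MLE for Gaussian location mixtures: Certified computation and generic behavior. arXiv:2503.20193, 2025.

J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *Journal of Symbolic Computation*, 13(3):255–299, 1992.

K. Rose, E. Gurewitz, and G.C. Fox. Statistical mechanics and phase transitions in clustering. *Physical Review Letters*, 65(8):945–948, 1990.

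I.H. Sloan and A.V. Reztsov. Component-by-component construction of good lattice rules. *Mathematics of Computation*, 71:263–273, 2002.

C. Tosh and S. Dasgupta. Maximum likelihood estimation for mixtures of spherical Gaussians is NP-hard. *Journal of Machine Learning Research*, 18(175):1–11, 2018.

L.N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
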